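# From $O(mn)$ to $\widetilde\Theta(r^2(m+n))$: The Communication Cost of Evaluating a Loss with Rank-$r$ Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank training methods exchange an $m\times n$ gradient cheaply, provided every worker already holds the weights. We determine the cost of evaluating a loss when one party holds the weights and another holds the loss. The weights lie in the unit spectral ball. The loss is smooth, possibly nonconvex, and its gradient has rank at most $r$ throughout the ball of radius three. Local computation is unrestricted.

We show that $O(r^2\varepsilon^{-2}\log^2 2r)$ adaptive matrix–vector products determine the loss and its gradient to within $\varepsilon$ times their Lipschitz constants. The count depends on neither the dimensions nor the smoothness constant. We then prove that the quadratic dependence on $r$ is necessary for **every randomized protocol**: at a small constant accuracy, with $r$ large and $\min(m,n)\ge r^3$, the communication complexity is $\widetilde\Theta(r^2(m+n))$ bits. For deterministic programs that use products, the full rate $r^2/\varepsilon^2$ is optimal up to logarithms when $\min(m,n)\ge r^2/\varepsilon^2$ and $r$ exceeds a polylogarithm of $1/\varepsilon$.

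## 1 Introduction

GaLore [26], PowerSGD [22] and related methods rest on one premise: a gradient of small rank should be cheap to store and transmit. TSR-Adam, due to Dang et al. [6], takes this premise furthest. Its workers exchange an $r\times r$ core at each step and pay $O(r(m+n))$ only when they refresh their bases.

These costs presuppose that each worker has the current weights. A sum of low-rank updates can have full rank, so a worker that joins late, or does not keep a replica, appears to need all $mn$ entries. This raises a basic question about the premise:

> If a loss has low-rank gradients, how much must one learn about the weights to evaluate it?

One direction is elementary. A differentiable computation that uses $W$ in only $q$ matrix–vector products has a gradient of rank at most $q$. It is natural to guess that the converse also holds, so that about $r$ products, or $r(m+n)$ numbers, suffice. The guess is correct for globally convex losses. We show that without convexity the correct exponent of $r$ is two.

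**Table 1.** Cost of one evaluation at constant accuracy. Tildes hide powers of $\log r$.

| Loss | Exchanged object | Bits |
|---|---|---|
| Any Lipschitz loss | Quantized $W$ | $O(mn)$ |
| Convex, gradient rank $\le r$ everywhere | $2r$ fixed products | $\widetilde O(r(m+n))$ |
| Nonconvex, gradient rank $\le r$ | Adaptive products | $\widetilde O(r^2(m+n))$ |
| Nonconvex, gradient rank $\le r$, $\min(m,n)\ge r^3$ | Arbitrary messages | $\widetilde\Omega(r^2(m+n))$ |

The contributions are as follows.

- **A quadratic converse to backpropagation.** An exact rank bound on a ball implies that $\widetilde O(r^2/\varepsilon^2)$ products suffice (Theorem 1). The rank may vary from point to point, and no spectral gap is assumed.
- **Optimality over all protocols.** At constant accuracy and in high dimension, no use of randomness, interaction or nonlinear coding improves the bit cost by more than logarithms (Theorem 2).
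- **The optimal dependence on accuracy.** For deterministic product programs in high dimension, the factors $r^2$ and $\varepsilon^{-2}$ are necessary together, unless $r$ is at most polylogarithmic in $1/\varepsilon$ (Theorem 3).

## 2 Related Work

**Low-rank gradients and communication.** He et al. [14] and Chen et al. [5] analyze the convergence of projected and compressed gradient methods. Allen et al. [2] assume approximately low-rank gradients at every point and recover them from directional derivatives. CORE [25] reduces communication using a bound on the Hessian trace. Tyurin [21] proves lower bounds for methods based on random sparsification. These works study optimizers. They do not determine how much of $W$ a loss with rank-$r$ gradients can depend on. Sun et al. [20] study the matrix–vector model for a range of specific problems.

**Certificates and rigidity.** Our algorithm follows the pattern of repeatedly querying certificates, as in Beals et al. [3]. The passage from unambiguous certificates to protocols of quadratic cost goes back to Yannakakis [24]. Here a certificate contains about $r(m+n)$ numbers, so squaring its length gives nothing.

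Our certificates come from the classical fact that a degenerate gradient map is constant along affine leaves; see Hartman and Nirenberg [13]. That fact applies only where the rank is locally constant, and the main work is to pass through changes of rank at logarithmic cost. The convex case is a relative of Flanders' theorem on spaces of low-rank matrices [9].

**Lower bounds.** Theorem 2 embeds the Tribes-List function of Göös, Jayram, Pitassi and Watson [11] into a smooth loss and applies the lifting theorem of [12]. Theorem 3 uses a tournament, in the spirit of the sink function [4], with an adversary for arbitrary real query vectors.

## 3 Method

### 3.1 Background: Products and Gradient Rank

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. For a subspace $U$, let $P_U$ be its orthogonal projector and $P_U^\perp=I-P_U$. Set
$$\mathcal N(U,V)=\{N: P_UN=0,\ NP_V=0\}.$$
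Knowing $W^\top u$ for $u\in U$ and $Wv$ for $v\in V$ determines $W$ up to an element of $\mathcal N(U,V)$.

A loss with low-rank gradients need not be presented as a short computation. For example,
$$f(W)=\max_u\min_v\ \Big[u^\top Wv-\tfrac12\|u-a\|^2+\tfrac12\|v-b\|^2\Big]$$
has gradient $u_\star v_\star^\top$, although its saddle point is defined by a full linear system.

### 3.2 Problem Formulation

A *holder* knows $W\in\mathbb R^{m\times n}$ with $\|W\|\le1$. An *evaluator* knows $f$ and wants
$$\mathcal J(W)=(f(W),\nabla f(W)).$$
A common checkpoint $W_0$ and radius $R$ are covered by replacing $f(W)$ with $f(W_0+RW)$.

A *protocol* exchanges arbitrary messages, and its cost is the worst-case total number of bits. A *product program* is a deterministic procedure that knows $f$ and adaptively requests exact products $Wv$ or $W^\top u$. Neither model charges for local computation.

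**Assumption (Low-rank gradients).** On $\Omega=\{X:\|X\|<3\}$, the gradient of $f$ is Lipschitz and has rank at most $r$, where $r\ge1$.

Errors are measured using
$$M=\sup_{X\in\Omega}\|\nabla f(X)\|_*,\qquad L=\sup_{X\ne Y\in\Omega}\frac{\|\nabla f(X)-\nabla f(Y)\|_*}{\|X-Y\|}.$$

### 3.3 Frames

A pair of subspaces $(U,V)$ is a *frame of size $k$ at $X$* if there are points $X_i\to X$ whose gradients have rank $k$ and whose gradient column and row spaces converge to $U$ and $V$. Three properties follow directly.

1. Every point has a frame, and every frame has size at most $r$.
2. A frame at $X$ contains the column and row spaces of $\nabla f(X)$.
3. A limit of frames of size $k$, at points converging in $\Omega$, is a frame at the limit point.

Lemma 1 below shows that a move in $\mathcal N(U,V)$ either preserves $\mathcal J$ or meets a strictly larger frame on the way. A frame of maximal size therefore certifies the value of $\mathcal J$ on an entire affine slice.

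### 3.4 Querying Maximal Frames

Let $\mathcal C_s$ be the convex set of matrices of norm less than $2$ that agree with all answers received before round $s$.

> **Algorithm 1: Evaluation by maximal frames**
>
> Set $\Lambda=1+\lceil\log_2(r+1)\rceil$, $\ b=\lceil4608\Lambda^2/\varepsilon^2\rceil$ and $T=2(3r+1)b$.
>
> For $s=1,\dots,T$:
> 1. If $\mathcal C_s$ is a single matrix, return it.
> 2. Choose $Z_s\in\mathcal C_s$ with a frame of the largest size that occurs on $\mathcal C_s$.
> 3. Using at most $4r$ products, compute the correction $E_s$ of Lemma 2. It has rank at most $4r$ and satisfies $\mathcal J(W+E_s)=\mathcal J(Z_s)$.
> 4. Query $W^\top$ on the column space of $E_s$ and $W$ on its row space.
>
> Return any $\widehat W\in\mathcal C_{T+1}$.

All choices are made by fixed rules. Step 4 makes the corrections orthogonal on both sides, so a frame of size $r$ can overlap substantially with only a few of them.

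### 3.5 Communication Analysis

Proofs are in the appendices.

**Theorem 1 (Upper bound).** *Under the Assumption, let $0<\varepsilon\le1$. Algorithm 1 uses $O(r^2\varepsilon^{-2}\log^2 2r)$ products and returns $\widehat W$ with*
$$|f(\widehat W)-f(W)|\le\varepsilon M,\qquad \|\nabla f(\widehat W)-\nabla f(W)\|_*\le\varepsilon L.\tag{1}$$
*A deterministic protocol achieves (1) with*
$$O\big(r^2\varepsilon^{-2}(m+n)\log^2(2r)\log(2r/\varepsilon)\big)\ \text{bits}.$$

**Proposition 1 (Convex losses).** *Suppose $f$ is convex on $\mathbb R^{m\times n}$, with a locally Lipschitz gradient of rank at most $r$ everywhere. Then at most $2r$ fixed products, chosen independently of $W$, determine $\mathcal J(W)$ exactly.*

**Remark 1 (Reading the bound).**

- *Message size.* Each round uses at most $12r$ products, the same order as one basis refresh. The second factor of $r$ comes from the number of rounds.
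- *Smoothness.* The constant $L$ enters neither the cost nor the error in the loss.
- *Bases.* Let $U,V$ be the column and row spaces of $\nabla f(\widehat W)$. Then $\|P_U\nabla f(W)P_V-\nabla f(W)\|_F\le\varepsilon L$. The evaluator thus obtains two-sided bases whose approximation error $\Delta_t$, in the notation of [6], is at most $\varepsilon^2L^2$.

## 4 Lower Bounds

### 4.1 Main Result: Arbitrary Protocols

**Theorem 2 (Bits).** *There is an absolute constant $c>0$ with the following property. Let $r\ge1/c$ and $\min(m,n)\ge r^3$. Consider the $C^\infty$ losses that satisfy the Assumption with $M\le1$ and $L\le\ln r$. Suppose a protocol with shared randomness returns $f(W)$ to within $c$, with probability at least $2/3$, for every such loss and every $\|W\|\le1$. Then it uses at least*
$$c\,\frac{r^2(m+n)}{\ln^2r}\ \text{bits}.$$
*The same bound holds for returning $\nabla f(W)$ to within $c$ in spectral norm.*

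Theorem 1 with $\varepsilon=c/\ln r$ solves both tasks. Their complexity is therefore $\widetilde\Theta(r^2(m+n))$. Up to logarithms, finding a rank-$r$ gradient on remote weights can cost $r$ times more than transmitting it.

### 4.2 Dependence on Accuracy

**Theorem 3 (Products).** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/24$, $\ r\ge\max\{2,C\ln^3(r/\varepsilon)\}$ and $\min(m,n)\ge r^2/\varepsilon^2$. Then there is a $C^\infty$ loss, satisfying the Assumption with $M\le1$, for which every product program with error at most $\varepsilon$ on the unit ball needs at least*
$$c\,\frac{r^2}{\varepsilon^2\ln^6(r/\varepsilon)}\ \text{products}.$$

**Remark 2 (Scope).** These bounds concern one evaluation without a shared replica. They do not conflict with the $O(r^2)$ core payload of [6], and they are not lower bounds for a whole training run.

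## 5 Conclusion

An exact bound on gradient rank controls how much of the weight matrix a loss can see. For nonconvex losses in high dimension, the cost at constant accuracy is $\widetilde\Theta(r^2(m+n))$ bits, and adaptive matrix–vector products attain it.

Three questions remain open here. First, the proof uses exact rank, and we do not know whether the polynomial bound survives a small tail of singular values. Second, Algorithm 1 searches for maximal frames and is not claimed to be computationally efficient. Third, the optimal dependence on $\varepsilon$ is settled only for deterministic product programs.

## References

[1] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[2] S. Allen, C. Cherry, A. Eck, S. Becker, D. McKenzie. Gradient-free optimization for matrix functions. arXiv:2609.03170.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

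[4] A. Chattopadhyay, N. Mande, S. Sherif. The log-approximate-rank conjecture is false. *J. ACM*, 2020.

[5] C. Chen, Y. He, P. Li, W. Jia, K. Yuan. Greedy low-rank gradient compression for distributed learning with convergence guarantees. arXiv:2507.08784.

[6] S. Dang, J. Shao, X. Zheng, G. Dai, Y. Song, H. Ye. From $O(mn)$ to $O(r^2)$: Two-sided low-rank communication for Adam in distributed training with memory efficiency. arXiv:2602.08007.

[7] C. Davis, W. Kahan, H. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 1982.

[8] P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

[9] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[10] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[11] M. Göös, T. S. Jayram, T. Pitassi, T. Watson. Randomized communication versus partition number. *ACM Trans. Comput. Theory*, 2018.

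[12] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM J. Comput.*, 2020.

[13] P. Hartman, L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 1959.

[14] Y. He, P. Li, Y. Hu, C. Chen, K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289.

[15] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[16] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[17] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 1978.

[18] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736.

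[21] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[22] T. Vogels, S. P. Karimireddy, M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.

[23] A. Wigderson, D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory Comput.*, 2008.

[24] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[25] P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

[26] J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. arXiv:2403.03507.

---

**Road Map.** Appendix A proves Theorem 1 and Proposition 1. Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

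## A Detailed Analysis of the Upper Bound

### A.1 Part 1: Either the loss is flat or the frame grows

**Lemma 1.** *Let $(U,V)$ be a frame at $X$, let $N\in\mathcal N(U,V)$, and suppose $[X,X+N]\subset\Omega$. Then at least one of the following holds.*

1. *$\mathcal J(X+N)=\mathcal J(X)$.*
2. *For some $\theta\in[0,1]$, we have $\mathcal J(X+\theta N)=\mathcal J(X)$, and $X+\theta N$ has a larger frame containing $(U,V)$.*

*Proof.* Write $G=\nabla f$.

**Step 1: Locally constant rank.** Suppose $G$ has constant rank $k$ near $X$, and $U,V$ are the column and row spaces of $G(X)$. We show that $\mathcal J(X+tN)$ is constant for small $t\ge0$. This is clear if $k=0$, so let $k\ge1$.

At almost every nearby $Y$, the Lipschitz map $G$ has a derivative $H$. It agrees almost everywhere with the distributional Hessian and so is symmetric there. Let $U_Y,V_Y$ be the column and row spaces of $G(Y)$. The range of $H$ lies in the tangent space to the rank-$k$ matrices at $G(Y)$, which is $\mathcal N(U_Y,V_Y)^\perp$. By symmetry, $H$ annihilates $\mathcal N(U_Y,V_Y)$.

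The projectors are locally Lipschitz functions of a rank-$k$ matrix. Hence, for a local constant $C$,
$$\|H[N]\|_F=\big\|H[N-P_{U_Y}^\perp NP_{V_Y}^\perp]\big\|_F\le C\|G(Y)-G(X)\|_F .$$
By Fubini's theorem, for almost every starting point $Y$ this bound holds at $Y+tN$ for almost every small $t$. Gronwall's inequality gives
$$\|G(Y+tN)-G(X)\|_F\le e^{Ct}\|G(Y)-G(X)\|_F .$$
Letting $Y\to X$ yields $G(X+tN)=G(X)$. Since $\langle G(X),N\rangle=0$, the loss is constant as well.

**Step 2: General frames.** Let $X_i\to X$ define the frame, with gradient rank $k$ and spaces $U_i,V_i$. Put $N_i=P_{U_i}^\perp NP_{V_i}^\perp$. Then $N_i\to N$, and $[X_i,X_i+N_i]\subset\Omega$ for large $i$.

Let $\theta_i\in[0,1]$ be maximal such that $\mathcal J$ is constant on $[X_i,X_i+\theta_iN_i]$. If $\theta_i=1$ infinitely often, continuity gives the first alternative.

Otherwise, consider $Y_i=X_i+\theta_iN_i$ for large $i$. Its gradient is $G(X_i)$, and by Step 1 the rank cannot be constant near it. Rank is lower semicontinuous, so $Y_i$ is a limit of points of gradient rank greater than $k$. By compactness of the Grassmannians, $Y_i$ has a frame of size greater than $k$. This frame contains $(U_i,V_i)$. Pass to a subsequence on which $\theta_i$ and these frames converge. The limit gives the second alternative. ∎

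In particular, let $\mathcal C\subset\Omega$ be convex, and let $(U,V)$ be a frame at $Z\in\mathcal C$ of the largest size occurring on $\mathcal C$. The second alternative cannot occur within $\mathcal C$, so
$$\mathcal J\ \text{is constant on}\ \mathcal C\cap\big(Z+\mathcal N(U,V)\big).\tag{2}$$

### A.2 Part 2: One round

Throughout Parts 2 and 3 we allow any input with $\|W\|<2$. Let $A_s$ and $B_s$ be the spans of the left and right queries made before round $s$. If the algorithm stops early it returns $W$, so assume that it does not.

**Lemma 2.** *Round $s$ can be implemented with at most $12r$ products. It finds $E_s\in\mathcal N(A_s,B_s)$ of rank at most $4r$ such that, for every $Y\in\mathcal C_{s+1}$,*
$$Y+E_s\in\mathcal C_s,\qquad \mathcal J(Y+E_s)=\mathcal J(Z_s).$$

*Proof.* **Step 1: Parametrize the consistent set.** We use the completion argument of [17, 7]. In bases adapted to $A_s$ and $B_s$, only the block $X_{22}$ of a consistent matrix $X$ is unknown. The condition $\|X\|<2$ is equivalent to
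$$\begin{pmatrix}2I&X\\X^\top&2I\end{pmatrix}\succ0 .$$
Take the Schur complement of the known principal block indexed by $A_s\oplus B_s$. The condition becomes
$$\begin{pmatrix}S_1&X_{22}-X_0\\(X_{22}-X_0)^\top&S_2\end{pmatrix}\succ0,$$
where $S_1,S_2,X_0$ are known. Since $\mathcal C_s$ is nonempty, $S_1,S_2\succ0$. The solutions are $X_{22}=X_0+S_1^{1/2}KS_2^{1/2}$ with $\|K\|<1$. Thus
$$\mathcal C_s=\{X_c+D_1KD_2^\top:\|K\|<1\}$$
for a known $X_c$ and known injective maps $D_1,D_2$ with ranges $A_s^\perp,B_s^\perp$. The coordinate of $W$ is $D_1^+(W-X_c)(D_2^+)^\top$. One product with it therefore costs one product with $W$.

**Step 2: Construct the correction.** Let $K_Z$ be the coordinate of $Z_s$, and let $(U,V)$ be its chosen frame. Put $\widetilde U=D_1^\top U$ and $\widetilde V=D_2^\top V$. Let $P$ project onto $\widetilde U+K_Z\widetilde V$, and let $Q$ project onto $\widetilde V+K_Z^\top\widetilde U$. Both have rank at most $2r$. For $\|K\|<1$ define
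$$K'=PK_ZQ+P^\perp KQ^\perp .$$
This matrix is block diagonal, so $\|K'\|<1$. It agrees with $K_Z$ on $\widetilde V$, and its transpose agrees with $K_Z^\top$ on $\widetilde U$. The point with coordinate $K'$ therefore lies in $\mathcal C_s\cap(Z_s+\mathcal N(U,V))$. By (2), $\mathcal J$ equals $\mathcal J(Z_s)$ there.

The difference
$$K'-K=P(K_ZQ-K)-P^\perp KQ$$
has rank at most $4r$ and depends on $K$ only through $PK$ and $KQ$. Obtain these for the input with at most $4r$ products, and set $E_s=D_1(K'-K)D_2^\top$. Every $Y\in\mathcal C_{s+1}$ gives the same answers and hence the same correction. Step 4 of the algorithm costs at most $8r$ further products. ∎

Each $E_s$ has norm at most $4$. The column spaces of the $E_s$ are mutually orthogonal, as are their row spaces. Convexity and downward induction on $s$ show that, for $Y\in\mathcal C_{T+1}$ and $\theta_t\in[0,1]$,
$$Y+\sum_{t\ge s}\theta_tE_t\in\mathcal C_s,\qquad \mathcal J\Big(Y+E_s+\sum_{t>s}\theta_tE_t\Big)=\mathcal J(Z_s).\tag{3}$$

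### A.3 Part 3: Most rounds have nearly the correct value

We need the standard bound for triangular truncation [15].

**Lemma 3.** *Let $F_1\preceq\dots\preceq F_p$ be orthogonal projectors, and let $\Pi_1,\dots,\Pi_p$ be mutually orthogonal projectors. Then*
$$\Big\|\sum_aF_a\Pi_aF_a\Big\|=\Big\|\sum_aF_a\Pi_a\Big\|^2\le(1+\lceil\log_2p\rceil)^2.$$

*Proof.* The equality follows from $\Pi_a\Pi_{a'}=0$ for $a\ne a'$. Put $F_0=0$ and $D_i=F_i-F_{i-1}$, so that $\sum_aF_a\Pi_a=\sum_{i\le a}D_i\Pi_a$. Split the pairs $i<a$ by the level at which repeated bisection of $\{1,\dots,p\}$ separates them. Each level is a union of rectangles with disjoint row index sets and disjoint column index sets, so it contributes norm at most one. The diagonal also contributes at most one. ∎

Call round $s$ *good for* $Y\in\mathcal C_{T+1}$ if there are $X,X'\in\Omega$ with
$$\mathcal J(X)=\mathcal J(Y),\qquad \mathcal J(X')=\mathcal J(Z_s),\qquad\|X-X'\|\le\varepsilon/2 .$$

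**Lemma 4.** *For every $Y\in\mathcal C_{T+1}$, every set of $(3r+1)b$ rounds contains a round that is good for $Y$.*

*Proof.* Sort the given rounds in decreasing order and split them into $3r+1$ consecutive groups of size $b$. On $\mathbb R^m\oplus\mathbb R^n$, let $\Pi_s$ project onto the direct sum of the column and row spaces of $E_s$. For a group $I$, put $\Pi_I=\sum_{s\in I}\Pi_s$.

We process the groups in order, maintaining a point $X$ with $\mathcal J(X)=\mathcal J(Y)$ and a frame $(U,V)$ at $X$. Initially $X=Y$, with any frame. Write $F=P_U\oplus P_V$.

**Step 1: The walk.** Skip the current group $I$ if $\operatorname{tr}(F\Pi_I)>1$. Otherwise choose $s\in I$ by the rule in Step 2, and apply Lemma 1 in the direction
$$N_s=P_U^\perp E_sP_V^\perp .$$
In the first alternative, move to $X+N_s$ and stop. In the second, move to $X+\theta_sN_s$, adopt the larger frame, and go to the next group. Step 3 verifies that each attempted segment lies in $\Omega$.

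The projectors $F$ increase and have rank at most $2r$. The sum of $\operatorname{tr}(F\Pi_I)$ over all visited groups is therefore at most $2r$, so at most $2r$ groups are skipped. The frame grows at most $r$ times. Hence the walk stops before the groups run out, having chosen at most $r+1$ rounds.

**Step 2: The choice of round.** We use a trace-exponential potential, as in [1, 23]. In a group that is not skipped, at least $b/2$ rounds satisfy $\operatorname{tr}(F\Pi_s)\le2/b$. Let $\mathbb E$ denote the average over these rounds, and set
$$\Xi_s=\tfrac b4F\Pi_sF,\qquad\bar\Xi=\mathbb E\,\Xi_s .$$
Then $0\preceq\Xi_s\preceq\frac12\mathrm{Id}$ and $2\bar\Xi\preceq F\Pi_IF$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\,e^{\Xi_s-2\bar\Xi}\preceq \mathrm{Id}-\bar\Xi+\mathbb E\,\Xi_s^2\preceq \mathrm{Id}.$$

Let $\Gamma$ be the sum of the matrices $\Xi_s-2\bar\Xi$ from earlier choices, initially zero. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices [18]. It follows that some eligible $s$ does not increase $\operatorname{tr}e^\Gamma$. Choose that round.

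Thus $\operatorname{tr}e^\Gamma\le m+n$ throughout. Since $\Gamma$ has rank at most $2r$, its largest eigenvalue is at most $\ln(2r)$.

For a chosen round $s$, let $F_s$ be the projector at the time of the choice and let $I(s)$ be its group. Put $S=\sum_sF_s\Pi_s$, summing over the rounds chosen so far, including the current one. Lemma 3 gives
$$\frac b4\|S\|^2=\Big\|\sum_s\Xi_s\Big\|\le\ln(2r)+\Big\|\sum_sF_s\Pi_{I(s)}F_s\Big\|\le2\Lambda^2 .$$
By the choice of $b$, we have $\|S\|\le\varepsilon/24$.

**Step 3: The accumulated deviation.** Write $S=S_L\oplus S_R$. For any $\theta_s\in[0,1]$ on the chosen rounds, let $E_\theta=\sum_s\theta_sE_s$. Orthogonality gives $\|E_\theta\|\le4$ and
$$\sum_s\theta_sN_s=(\mathrm{Id}-S_L)\,E_\theta\,(\mathrm{Id}-S_R)^\top .$$
Consequently
$$\Big\|\sum_s\theta_sN_s-E_\theta\Big\|\le4\big(2\|S\|+\|S\|^2\big)\le\varepsilon/2 .\tag{4}$$
By (3), $\|Y+E_\theta\|<2$. Every attempted segment therefore lies in $\Omega$.

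When the walk stops at round $s$, we have $\theta_s=1$, and all previously chosen rounds exceed $s$. Take $X'=Y+E_\theta$. By (3) and (4), round $s$ is good. ∎

### A.4 Part 4: The final bounds

**Products.** Both $W$ and $\widehat W$ lie in $\mathcal C_{T+1}$. By Lemma 4, fewer than $T/2$ rounds fail to be good for each of them. Some round $s$ is therefore good for both. Comparing each with $\mathcal J(Z_s)$ proves (1). The number of products is at most $12rT=O(r^2\Lambda^2/\varepsilon^2)$.

**Bits.** Run the algorithm with accuracy $\varepsilon/2$, and let $q$ bound its number of products. Put $\eta=\varepsilon/(4q)$. The unit ball of $\mathbb R^d$ has an $\eta$-net of size at most $(3/\eta)^d$.

Let $A,B$ be the current query spaces. By Gram–Schmidt, we may assume that a new right query is a unit vector $v\perp B$. Only $P_A^\perp Wv$ is needed, because the rest of the answer is known. The evaluator sends a nearest net point $v'$ to $v$. The holder returns a nearest net point $y$ to $Wv'$, and the evaluator uses $P_A^\perp y$.

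This amounts to adding
$$P_A^\perp(y-Wv)v^\top$$
to the input. The added matrix has norm at most $2\eta$. It lies in $\mathcal N(A,B)$, so it changes no earlier answer. It also does not affect the needed part of any later answer, because $v$ now belongs to $B$. Left queries are treated in the same way.

The evaluator thus performs an exact run on a matrix $\widetilde W$ with $\|\widetilde W-W\|\le\varepsilon/2$. In particular $\|\widetilde W\|<2$, and (1) follows from the triangle inequality. Each product costs $O((m+n)\log(3/\eta))$ bits. This proves Theorem 1. ∎

**Proof of Proposition 1.** The proof of Lemma 1 applies on any open set. Use (2) on the whole space, with a maximal frame $(U,V)$ at $Z$. For $N\in\mathcal N(U,V)$ and $0<a<1$, convexity gives
$$f\big((1-a)W+a(Z+N/a)\big)\le(1-a)f(W)+af(Z).$$
Letting $a\to0$ yields $f(W+N)\le f(W)$. Applying this at $W+N$ with $-N$ gives equality. Hence $f$, and with it $\nabla f$, is invariant under $\mathcal N(U,V)$. Querying bases of $U$ and $V$ determines both. The quantization above, with $q=2r$, gives the entry in Table 1. ∎

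## B Lower Bound for Arbitrary Protocols

By transposition, assume $m\ge n$.

### B.1 Part 1: A Boolean function with short unambiguous certificates

We use the Tribes-List construction [11]. Let $k$ be the largest power of two with $k(3+\log_2k)\le r$, so that $k=\Omega(r/\log r)$.

There are $k$ tribes of $k$ cells. Each cell contains a value bit, a flag bit and a list $\pi\in[k]^k$ written in binary. Define $g=1$ if and only if some tribe $j$ satisfies three conditions:

1. All its value bits are $1$.
2. Exactly one of its cells is flagged.
3. For the list $\pi$ in that cell, cell $\pi(j')$ of every other tribe $j'$ has value $0$.

The function $g$ has $N=k^2(2+k\log_2k)<r^3$ variables. It is an OR of conjunctions, indexed by the tribe, the flagged cell and the list. Each conjunction has at most $r-1$ literals. Any two conjunctions demand opposite values of some variable: a value bit if the tribes differ, and otherwise a flag or list bit.

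**Lemma 5.** *Every randomized decision tree for $g$ with error at most $1/3$ has depth at least $k^2/36$.*

*Proof.* Choose $\pi\in[k]^k$ uniformly. In the input $z^0$, let cell $\pi(j)$ be the only cell of value $0$ in tribe $j$, and let all flag and list bits be zero. Then $g(z^0)=0$.

Giving cell $\pi(j)$ of tribe $j$ value $1$, flag $1$ and list $\pi$ makes $g=1$. So, for each $j$, the tree run on $z^0$ must inspect this cell with probability at least $1/3$.

Condition on the coins and on the other entries of $\pi$. Until the zero is found, the cells of tribe $j$ are visited in a fixed order. The zero is among the first $\lfloor k/6\rfloor$ of them with probability at most $1/6$. Hence, with probability at least $1/6$, more than $k/6$ cells of tribe $j$ are visited. Summing expectations over $j$ proves the claim. ∎

We use the following theorem of Göös, Pitassi and Watson [12]. Let $g'$ be a Boolean function of $N'$ variables, and put $K=(N')^{256}$. One party holds indices $x_j\in[K]$, and the other holds tables $y_j\in\{0,1\}^K$. Then the bounded-error communication complexity of
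$$g'\big(y_1(x_1),\dots,y_{N'}(x_{N'})\big)$$
is $\Theta(\log N')$ times the randomized query complexity of $g'$.

Pad $g$ with unused variables up to $N'=2^{\lfloor m/256\rfloor}$, which exceeds $N$ for large $r$. Then $K\le2^m$, and computing $g(y_1(x_1),\dots,y_N(x_N))$ takes
$$\Omega(k^2m)\ \text{bits}.\tag{5}$$
Shared randomness does not affect this bound. Removing it costs a constant factor and an additive logarithm of the input length [16], which here is $O(m)$.

### B.2 Part 2: Embedding into a smooth loss

**Step 1: The weights.** By a volume argument, the unit ball of $\mathbb R^m$ contains points $u_1,\dots,u_K$ at mutual distance at least $1/2$. The parties draw independent Haar-distributed orthogonal matrices $O_1,\dots,O_N$ from their shared randomness. The holder sets
$$We_j=O_ju_{x_j}/300\qquad(j\le N)$$
and leaves the other columns zero.

A standard Gaussian $m\times N$ matrix has expected spectral norm at most $\sqrt m+\sqrt N$ [19]. Each of its columns has expected length at least $\sqrt{m/2}$, and the lengths are independent of the directions. By Jensen's inequality, a matrix with $N\le m$ independent uniform unit columns has expected norm at most $3$. Hence $\|W\|\le1$ with probability at least $0.99$. If this fails, the holder substitutes the zero matrix.

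**Step 2: The loss.** Let $\psi(v)=\psi_0(\|v\|^2)$ be a smooth bump with a fixed profile $\psi_0$, values in $[0,1]$, $\psi(0)=1$, and support in $\|v\|\le1/5$. For $a\in\{0,1\}$, the evaluator defines
$$\beta_{j,a}(X)=\sum_{x:\,y_j(x)=a}\psi\big(300\,O_j^\top Xe_j-u_x\big).$$
For fixed $j$ the bumps have disjoint supports. Thus $0\le\beta_{j,a}\le1$ and $\beta_{j,0}\beta_{j,1}=0$.

Regard each conjunction $C$ as a set of pairs $(j,a)$. With $\lambda=4\ln r$, put
$$S_C=\frac1\lambda\ln\sum_{(j,a)\in C}e^{\lambda(1-\beta_{j,a})}.$$
If all these $\beta_{j,a}$ equal $1$, then $S_C\le1/4$. If any of them vanishes, then $S_C\ge1$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For an absolute constant $c_0>0$, set
$$f(X)=c_0\,(1+X_{1n})\sum_C\chi\big(S_C(X)\big).$$

**Step 3: Rank and smoothness.** Distinct conjunctions conflict, so the closed sets $\{S_C\le1/2\}$ are pairwise disjoint. Near any point, at most one summand is nonzero. The gradient is then supported on the columns of that conjunction and on column $n$, so its rank is at most $r$.

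The first two derivatives of each $\beta_{j,a}$, along directions of unit spectral norm, are bounded by absolute constants. For $S_C$ they are $O(1)$ and $O(\lambda)$, respectively. A small enough $c_0$ therefore gives $M\le1$ and $L\le\ln r$.

**Step 4: Reduction.** Since $N<n$, the matrix constructed in Step 1 satisfies
$$f(W)=\big(\nabla f(W)\big)_{1n}=c_0\,g\big(y_1(x_1),\dots,y_N(x_N)\big).$$
An estimate of the loss or of the gradient with error below $c_0/2$ determines this bit. The failure probability is at most $1/3+0.01$, and a constant number of repetitions reduces it below $1/3$. The bound (5) proves Theorem 2. ∎

## C Lower Bound for Product Programs

For a large absolute constant $C_1$, put
$$\lambda=\ln(r/\varepsilon),\quad k=\lfloor r/2\rfloor,\quad\gamma=12\varepsilon,\quad h=\Big\lfloor\frac{k}{C_1\lambda^3}\Big\rfloor,\quad T=h\lfloor\gamma^{-2}\rfloor,\quad d=Tk .$$
The hypotheses give $1\le h\le k/2$, $\ T\ge4$ and $d\le r^2/\varepsilon^2$. We work in the leading $d\times d$ block, keep all other entries zero, and project queries onto $\mathbb R^d$.

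### C.1 Part 1: A tournament loss

Partition $[d]$ into *teams* $I_1,\dots,I_T$ of size $k$. Define
$$\mu_{st}(W)=\max_{i\in I_s,\,j\in I_t}|W_{ij}|,\qquad\rho_s(W)=\min_{t\ne s}\big(\mu_{st}(W)-\mu_{ts}(W)\big).$$
The margin $\rho_s$ is $2$-Lipschitz in the entrywise maximum norm, and hence in spectral norm. It depends only on the rows and columns indexed by $I_s$. Also $\rho_s+\rho_t\le0$ for $s\ne t$.

Convolve $(\rho_s-3\gamma/8)_+$ with a smooth probability density supported on matrices whose entries are at most $\gamma/64$ in absolute value. Call the result $\phi_s$, and set $f=\frac12\sum_s\phi_s$.

The function $\phi_s$ vanishes when $\rho_s\le\gamma/4$, so the supports of the $\phi_s$ are pairwise disjoint. At each point the gradient of $f$ is therefore supported on $k$ rows and $k$ columns. Thus $f$ is $C^\infty$, has gradient rank at most $r$, and has $M\le1$. Moreover,
$$f=0\ \text{ if }\max_s\rho_s\le\frac\gamma4,\qquad f\ge\frac{11\gamma}{64}>2\varepsilon\ \text{ if }\max_s\rho_s\ge\frac{3\gamma}4 .\tag{6}$$

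### C.2 Part 2: The adversary

Consider a program that uses at most $h(T-1)$ products. The adversary maintains a matrix $W$ and subspaces $A,B$, all initially zero. Initially every team survives.

The *load* of an index $i$ is $\|P_Ae_i\|^2+\|P_Be_i\|^2$. The load of a team is the sum over its indices. An index is *light* if its load is at most
$$\kappa=6h(1+\ln T)/k .$$
There are $T-1$ phases, each consisting of four steps.

1. Answer the next $h$ queries, or as many as remain, using the current $W$. Add the query vectors to $A$ or $B$ as appropriate.
2. Eliminate a surviving team $t$ of largest load, and choose a set $C_t$ of $h$ light indices in it.
3. Assign each remaining team $s$ a column $j_s\in C_t$, using each column at most $T/h$ times. Independently choose a uniform light index $i_s\in I_s$ and a uniform sign $\sigma_s$. Put
$$X_t=\gamma\sum_s\sigma_se_{i_s}e_{j_s}^\top .$$
4. Add $P_A^\perp X_tP_B^\perp$ to $W$. Then enlarge $A$ by the column space of $X_t$, and enlarge $B$ by $\{e_j:j\in C_t\}$.

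Step 4 changes no previous answer.

**Step 1: Light indices exist.** This is the cup-game argument of [8]. Since $X_t$ has rank at most $h$, the total load grows by at most $3h$ between consecutive eliminations. No individual load decreases.

Fix a phase $\tau$. For $i\le\tau$, let $a_i$ be the average load, at the $i$-th elimination, of the teams eliminated in phases $i,\dots,\tau$. Removing a team of largest load does not increase an average. Hence
$$a_1\le\frac{3h}{\tau},\qquad a_{i+1}\le a_i+\frac{3h}{\tau-i}.$$
The largest surviving load at the $\tau$-th elimination is therefore $a_\tau\le3h(1+\ln T)$. By Markov's inequality, each team then alive has at least $k/2$ light indices. The construction is well defined.

**Step 2: The input stays in the unit ball.** The columns of $X_t$ have disjoint supports and norms at most $\gamma\sqrt{T/h}\le1$. Thus $\|X_t\|\le1$. The enlargements of $A$ and $B$ make the successive increments of $W$ orthogonal in both column and row spaces. Hence $\|W\|\le1$ at all times.

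**Step 3: The projections change every entry only slightly.** We show that, with positive probability, after every phase
$$\max_{a,b}\Big|\Big(W-\sum_tX_t\Big)_{ab}\Big|\le\gamma/8,\tag{7}$$
where the sum is over the teams eliminated so far.

Fix $(a,b)$ and reveal the pairs $(i_s,\sigma_s)$ one at a time. The entry in (7) is a martingale with increments
$$\gamma\sigma_s\Big[(P_A^\perp)_{ai_s}(P_B^\perp)_{j_sb}-\delta_{ai_s}\delta_{j_sb}\Big].$$
Both indices are light, so each increment has magnitude at most $2\gamma\sqrt\kappa$.

Each light row is chosen with probability at most $2/k$, and $\sum_i(P_A^\perp)_{ai}^2\le1$. The conditional variances within one phase therefore sum to at most
$$\frac{4\gamma^2}{k}\Big(\max_{j\in C_t}(P_B^\perp)_{jb}^2+\mathbf 1[b\in C_t]\Big).$$
Let $B'$ be the enlarged space at the end of the phase. For $j\in C_t$, the vector $P_B^\perp e_j$ lies in $B'\cap B^\perp$ and has norm at most one. The maximum above is thus at most $\|(P_{B'}-P_B)e_b\|^2$. These quantities sum to at most one over all phases, as do the indicators. The total conditional variance is at most $8\gamma^2/k$.

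Freedman's inequality [10] applies to a martingale that starts at zero, has increments bounded by $\beta$, and has total conditional variance at most $v$. It bounds the probability of ever reaching absolute value $x$ by $2\exp(-x^2/(2v+2\beta x))$. Hence (7) fails with probability at most
$$2d^2\exp\Big(-\frac1{1024/k+32\sqrt\kappa}\Big).$$
Here $d^2\le e^{4\lambda}$, $\ k\ge C_1\lambda^3$ and $\kappa\le18/(C_1\lambda^2)$. The bound is less than one when $C_1$ is large. Fix an outcome for which (7) holds.

### C.3 Part 3: Two indistinguishable inputs

Let $W^0$ and $W^1$ be the matrices just before and just after the last update. All queries precede that update, so the program gives the same output on both. Both lie in the unit ball.

In the sum of the $X_t$, each eliminated team loses by exactly $\gamma$ to every team that outlasted it, and the surviving teams tie with one another. By (7), replacing this sum with $W$ changes each margin by at most $\gamma/4$.

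In $W^0$ the last two teams have not yet played, so every margin is at most $\gamma/4$. In $W^1$ the sole survivor has margin at least $3\gamma/4$. By (6),
$$f(W^0)=0,\qquad f(W^1)>2\varepsilon .$$
The program errs by more than $\varepsilon$ on one of these inputs. A correct program therefore needs more than
$$h(T-1)=\Omega\Big(\frac{r^2}{\varepsilon^2\lambda^6}\Big)$$
products. This proves Theorem 3. ∎
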